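# How hard is it to qualify one individual by partitioning a group?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Dimitrov showed that group control by partitioning is NP-hard with a single distinguished individual under the consent rules with constant quotas $s\ge3$ and $t=2$. We determine how far this lower bound extends. For constant quotas with $t\ge2$, the problem with one distinguished individual is NP-complete if $s\ge3$ and polynomial-time solvable if $s\le2$. With two distinguished individuals it is NP-complete for every $s$.

These results are special cases of a trichotomy for quotas that depend on the size of the group. It covers all polynomial-time computable quotas that rise by zero or one with each additional individual and satisfy a mild growth condition. In particular, the problem with one distinguished individual is NP-complete under majority quotas and under rational percentage quotas strictly between 0% and 100%. If P ≠ NP, the growth condition cannot be dropped: we construct a rule whose control problem is NP-intermediate. Finally, the problem with one distinguished individual is W[1]-hard with respect to $t$.

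## 1 Introduction

Suppose that the members of an association must decide who among them holds a certain qualification. Everyone states an opinion about everyone, and a social rule turns these opinions into a set of socially qualified members. This is the model of *group identification* [9]. Under a *consent rule* [11], a person who qualifies herself is accepted if at least $s$ people qualify her. A person who disqualifies herself is rejected if at least $t$ people disqualify her.

Yang and Dimitrov [12] asked how hard it is for an outsider to make a set $S$ of distinguished individuals socially qualified. For control by adding or deleting individuals, they proved fixed-parameter tractability with respect to $|S|$ under every consent rule. In control by partitioning (GCPI), the outsider splits the group in two, the rule is applied in each part, and it is applied again to the survivors. They showed that GCPI is NP-hard whenever $t\ge2$, using a large set $S$ [12, Theorem 5]. They also showed that a single distinguished individual suffices when $s\ge3$ and $t=2$ [12, Theorem 10]. Their quotas are constants, and they propose studying quotas that vary with the size of the group, such as 30% and 35%.

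In this paper, we determine how many distinguished individuals are needed to make GCPI hard. We allow size-dependent quotas that are *regular* and *tame*, as defined in Section 2. Regularity ensures that an additional supporter never hurts an individual and an additional opponent never helps her. Tameness excludes thresholds that grow without bound but pause for superpolynomially long stretches. For every such rule, one of three things happens:

- GCPI is polynomial-time solvable for all $S$.
- It is polynomial-time solvable for one distinguished individual and NP-complete for two.
- It is NP-complete already for one.

The case can be read off from the limits of the thresholds (Theorem 1). Unless P = NP, it follows that none of these rules has a GCPI problem that is both NP-hard and fixed-parameter tractable with respect to $|S|$. Table 1 gives some examples.

**Table 1.** The complexity of GCPI by the number of distinguished individuals. Here $n$ is the size of the set to which the rule is applied, "I" means immune, and "NP-c" means NP-complete. Entries marked † are from [12].

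| Quotas | One | Fixed number, at least two | Unrestricted |
|---|---|---|---|
| constant, $t=1$ | I† | I† | I† |
| constant, $s\le2$, $t\ge2$ | P | NP-c | NP-c† |
| constant, $s\ge3$, $t=2$ | NP-c† | NP-c | NP-c† |
| constant, $s\ge3$, $t\ge3$ | NP-c | NP-c | NP-c† |
| unanimity: $s=n$, $t=1$ | P | NP-c | NP-c |
| majority: $s=t=\lfloor n/2\rfloor+1$ | NP-c | NP-c | NP-c |
| $s=\lceil\sigma n\rceil$, $t=\lceil\tau n\rceil$, rational $0<\sigma,\tau<1$ | NP-c | NP-c | NP-c |

Control by partitioning originates in voting theory [1, 6]. In group identification, work after [12] has treated destructive control and bribery [2, 4], mixed objectives [7, 8], and procedural rules and restricted domains [13, 14]. To our knowledge, Theorem 10 of [12] has remained the strongest result on constructive GCPI for consent rules with bounded $|S|$.

Our reductions take one idea from the proof of that theorem: the opponents of a distinguished individual are driven into the other part, and the need to eliminate them there expresses constraints. Theorem 4 below is a direct extension of that proof. Size-dependent quotas need a further argument, because the outsider moves the thresholds by choosing the sizes of the parts. We overcome this by either finding a long interval on which a threshold is constant or forcing both sizes exactly.

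Section 2 gives the definitions. Section 3 states the classification and proves the cases with bounded thresholds. Section 4 treats the remaining rules, including majority. Section 5 shows two limits on further improvement, and Section 6 concludes.

## 2 Basic notation and definitions

### 2.1 Social rules

A *profile* over a finite set $N$ is a map $\varphi:N\times N\to\{0,1\}$. The *type* of an individual $a$ is $\varphi(a,a)$. An individual $a'\ne a$ is a *supporter* of $a$ if $\varphi(a',a)=1$, and an *opponent* of $a$ otherwise. We specify profiles by giving each individual a type and either her supporters or her opponents. These data can be chosen independently for different individuals.

Let $s(n)$ and $t(n)$ be positive integers computable in time polynomial in $n$. The *consent rule* $f$ with these quotas assigns a subset $f(\varphi,T)\subseteq T$ to each $T\subseteq N$. For $a\in T$ and $n=|T|$:

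1. If $a$ has type 1, then $a\in f(\varphi,T)$ exactly when she has at least $s(n)-1$ supporters in $T$.
2. If $a$ has type 0, then $a\notin f(\varphi,T)$ exactly when she has at least $t(n)-1$ opponents in $T$.

We say that $a$ *passes* in $T$ if $a\in f(\varphi,T)$, and *fails* otherwise. As in [12], we do not require $s+t\le n+2$.

The rule is *regular* if $s(n+1)-s(n)$ and $t(n+1)-t(n)$ always lie in $\{0,1\}$. **All rules in this paper are regular.**

To treat the two types alike, define thresholds $p_c$ and $r_c$, for $c\in\{0,1\}$, by

$$p_1(n)=\min\{s(n)-1,n\},\qquad r_0(n)=\min\{t(n)-1,n\},\qquad p_c(n)+r_c(n)=n.$$

If $a\in T$ has type $c$, and has $x$ supporters and $y$ opponents in $T$, then

$$a\text{ passes in }T\iff x\ge p_c(|T|)\iff y<r_c(|T|).$$

By regularity, $p_c$ and $r_c$ are nondecreasing. An individual who passes therefore still passes after we add supporters or delete opponents. We call this property *monotonicity*.

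Let $p_c^*$ and $r_c^*$ be the limits of the thresholds. At least one of the two is infinite. We call type $c$

- *blockable* if $p_c^*=\infty$ and $r_c^*\ge1$;
- *demanding* if $r_c^*=\infty$ and $p_c^*\ge2$;
- *two-sided* if it is both, that is, if $p_c^*=r_c^*=\infty$.

An individual of a blockable type can pass, but no fixed number of supporters guarantees it. An individual of a demanding type can overcome any fixed number of opponents, but needs at least two supporters in a large group.

The rule is *tame* if for every two-sided type $c$ there is an integer $\gamma$ such that

$$p_c(n^\gamma)>p_c(n)\quad\text{and}\quad r_c(n^\gamma)>r_c(n)\qquad\text{for all }n\ge2.$$

For example, a rule is regular and tame if each quota is a constant or one of $\lfloor n/2\rfloor+1$, $\lceil\sqrt n\rceil$, $\lceil\log_2(n+1)\rceil$, and $\lceil\alpha n\rceil$ with rational $0<\alpha\le1$.

### 2.2 Group control

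For a fixed rule $f$, we study the following problem from [12].

**Group Control by Partitioning of Individuals (GCPI)**

*Input:* A set $N$, a profile $\varphi$, and a set $S\subseteq N$ with $S\not\subseteq f(\varphi,N)$.

*Question:* Can $N$ be split into two possibly empty parts $U$ and $B$ so that $S\subseteq f(\varphi,V)$, where $V=f(\varphi,U)\cup f(\varphi,B)$?

Such a partition is a *solution*. The members of $V$ *survive*, and the other individuals are *eliminated*. The problem belongs to NP. We use the following observation repeatedly.

**Lemma 1.** *Suppose that $w\in S$ passes only in sets containing fewer than $\rho$ of her opponents. Consider $2\rho$ pairwise disjoint sets of opponents of $w$. In every solution, one of these sets lies entirely in the part not containing $w$, and all its members are eliminated.*

*Proof.* Fewer than $\rho$ of the sets meet the part containing $w$, and fewer than $\rho$ meet $V$. ∎

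### 2.3 Some hard problems

An instance of **3-SAT** has $m$ variables and $\ell$ clauses, each a set of three literals. Deciding satisfiability is NP-hard [3]. We call the set $\{x,\bar x\}$ of a variable $x$ a *pair*.

An instance of **Multicolored Clique** is a graph whose vertices are partitioned into classes $W_1,\dots,W_\kappa$. It asks for a clique with one vertex in each class. This problem is W[1]-hard with respect to $\kappa$ [5].

## 3 Consent rules

Our main result is the following classification.

**Theorem 1.** *Let $f$ be a regular and tame consent rule.*

*(a) If no type is blockable, then GCPI is polynomial-time solvable, with no restriction on $|S|$.*

*(b) If some type is blockable and no type is demanding, then GCPI is polynomial-time solvable for $|S|=1$ and NP-complete for every fixed $|S|\ge2$.*

*(c) If some type is blockable and some type, possibly the same one, is demanding, then GCPI is NP-complete for every fixed $|S|\ge1$.*

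For constant quotas, type 0 is never demanding and is blockable exactly when $t\ge2$. Type 1 is never blockable and is demanding exactly when $s\ge3$. Under unanimity, type 1 is blockable and neither type is demanding. Under the majority and percentage quotas of Table 1, both types are two-sided. Thus Theorem 1 gives all the new entries of the table. Its proof is completed at the end of Section 4.

### 3.1 Polynomial-time solvability

We begin with rules under which one part of every solution is small.

**Theorem 2.** *If no type is blockable, then GCPI is polynomial-time solvable.*

*Proof.* Choose $w\in S\setminus f(\varphi,N)$, and let $c$ be her type. If $r_c^*=0$, she never passes, and the answer is NO.

Otherwise $p_c^*$ is finite, so there is a constant $n_0$ with $p_c(n)=p_c^*$ for all $n\ge n_0$. Since $w$ fails in $N$, she has fewer than $p_c^*$ supporters altogether. In any solution, her part therefore has fewer than $n_0$ members. We test all such partitions. ∎

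In the next case, both parts may have to be large. We show that some solution can nevertheless be recovered from a constant number of individuals.

**Theorem 3.** *If no type is demanding, then GCPI with $|S|=1$ is polynomial-time solvable. For constant quotas with $s\le2$, the running time is $|N|^{O(t^2)}$.*

*Proof.* Every type $c$ has either $r_c^*<\infty$, or $r_c^*=\infty$ and $p_c^*\le1$. Choose $n_0\ge1$ so that the bounded threshold of each type equals its limit from $n_0$ on. These limits are at most $n_0$.

For an individual $a$ of type $c$, define a set $\Gamma(a)$ and a number $\lambda(a)$ as follows. If $r_c^*<\infty$, they are her set of opponents and $r_c^*$. Otherwise, they are her set of supporters and $p_c^*$. In a part of size at least $n_0$, whether $a$ passes depends only on whether the part contains at least $\lambda(a)$ members of $\Gamma(a)$.

Let $S=\{w\}$. If the type of $w$ is not blockable, the proof of Theorem 2 applies. We may thus assume that her type has a finite limit $r_c^*=\rho\ge1$. We first test all partitions having a part of size less than $n_0$.

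Now suppose that $(U,B)$ is a solution with $w\in U$ and $|U|,|B|\ge n_0$. Let $D$ be the set of opponents of $w$. Then $|D\cap U|<\rho$ and $|D\cap V|<\rho$. Let $Y$ consist of $n_0$ supporters of $w$ in $V$, or of all of them if there are fewer. Then

$$w\text{ passes in }\{w\}\cup Y\cup(D\cap V),\tag{1}$$

because this set either equals $V$ or has size at least $n_0$.

Let $K$ consist of $w$, $Y$, $D\cap U$, and $n_0$ members of each part. For each $a\in K$, let $\Gamma'(a)$ consist of $\lambda(a)$ members of $\Gamma(a)$ in her part, or of all of them if there are fewer. The *record* of the solution consists of $K$, $K\cap U$, $D\cap V$, and the sets $\Gamma'(a)$. It determines the following facts about $(U,B)$.

1. The part of every member of $K$ is known, and $D\setminus K\subseteq B$.
2. For $a\in K$, the set $\Gamma'(a)$ lies in the part of $a$. If $|\Gamma'(a)|<\lambda(a)$, the rest of $\Gamma(a)$ lies in the other part.
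3. If $d\in D\setminus(K\cup V)$ has a type with unbounded $r_c$, then all her supporters lie in $U$. Indeed, she fails in $B$, so her type has $p_c^*=1$ and she has no supporter there.

Let $U'$ be the set of individuals that these facts place in $U$, and let $B'=N\setminus U'$. Then $B\subseteq B'$, every individual placed by the facts keeps her side, and both new parts have size at least $n_0$.

By fact 2, each member of $K$ survives under $(U',B')$ exactly when she survives under $(U,B)$. Every $d\in D\setminus(K\cup V)$ is still eliminated: either fact 3 applies, or her type has bounded $r_c$ and she retains all her opponents from $B$. Hence the new survivors include $\{w\}\cup Y$, and they include no member of $D\setminus V$. By (1) and monotonicity, $(U',B')$ is a solution.

The algorithm enumerates all $|N|^{O(n_0^2)}$ possible records and tests the partition obtained from each. For constant quotas with $s\le2$, we can take $n_0=t$. ∎

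### 3.2 NP-hardness

We now combine a blockable type with a demanding one. The first expresses clauses, and the second keeps the truth assignment consistent.

**Theorem 4.** *Suppose that one type $c$ has $1\le r_c^*<\infty$ and the other type $c'$ has $2\le p_{c'}^*<\infty$. Then GCPI is NP-hard for every fixed $|S|=k\ge1$.*

*Proof.* Put $\rho=r_c^*$ and $\pi=p_{c'}^*$. Choose a constant $n_0\ge k$ from which on both limits are attained. Given a 3-SAT instance, we create the following individuals. They have type $c$ unless stated otherwise.

1. There is an individual for each literal, and there are $n_0$ *friends*. None of them has an opponent.
2. There is a set $F$ of $n_0+\rho$ *fillers*. Here and below, a filler is an individual without supporters.
3. For each clause there are $2\rho$ *guards*. The opponents of each are the literals of the clause and $\rho-1$ fixed members of $F$.
4. For each pair there are $2\rho$ disjoint gadgets. Each consists of $\pi-2$ new fillers and a guard of type $c'$. Her supporters are these fillers and the two literals.
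5. There is an individual $w$, whose opponents are all the fillers and guards.

Let $S$ consist of $w$ and $k-1$ friends. Since $w$ has at least $\rho$ opponents, she fails in $N$.

($\Rightarrow$) Given a satisfying assignment, let $B$ consist of the true literals and the opponents of $w$. Both parts have size at least $n_0$. Every filler and every clause guard has at least $\rho$ opponents in $B$. Every pair guard has exactly $\pi-1$ supporters there. So all opponents of $w$ are eliminated. The friends and $w$ survive. They also pass in $V$, since $|V|\ge n_0$ and they have no opponents in $V$.

($\Leftarrow$) Let $(U,B)$ be a solution with $w\in U$. Fewer than $\rho$ members of $F$ lie in $U$, so $|B|\ge n_0$. By Lemma 1, every clause has a guard who lies in $B$ and fails. She has at least $\rho$ opponents in $B$, so $B$ contains a literal of the clause.

By the same lemma, every pair has a gadget that lies in $B$ and whose guard fails. She has at most $\pi-1$ supporters in $B$, so $B$ contains at most one literal of the pair. The literals in $B$ therefore extend to a satisfying assignment. ∎

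A second distinguished individual can take over the role of the demanding type.

**Theorem 5.** *Suppose that some type $c$ has $1\le r_c^*<\infty$. Then GCPI is NP-hard for every fixed $|S|=k\ge2$.*

*Proof.* Put $\rho=r_c^*$, and choose $n_0\ge k$ with $r_c(n_0)=\rho$. All individuals have type $c$. We create an individual $w'$ and use items 1, 2, 3 and 5 of the preceding construction, treating $\{w'\}$ as an additional clause.

We then add a set $F'$ of $n_0+\rho$ new fillers and, for each pair, $2\rho$ new guards. The opponents of such a guard are the two literals and $\rho-1$ fixed members of $F'$. These new fillers and guards support $w$, and they are exactly the opponents of $w'$. Let $S$ consist of $w$, $w'$ and $k-2$ friends. Again $w$ fails in $N$.

($\Rightarrow$) Let $B$ consist of $w'$, the true literals and the opponents of $w$. Both parts have size at least $n_0$. Every filler and every guard has at least $\rho$ opponents in her part and is eliminated. The individuals $w$ and $w'$ and the friends survive, and they pass in $V$.

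($\Leftarrow$) Let $(U,B)$ be a solution with $w\in U$. As before, $B$ meets every clause. In particular, $w'\in B$. Applying the same argument to $w'$ and $F'$ shows that $U$ meets every pair. So the literals in $B$ extend to a satisfying assignment. ∎

## 4 Two-sided rules

When a type is two-sided, its thresholds never settle, and the partition itself affects them. We give two constructions and choose between them by examining the growth of one threshold. Only individuals of the two-sided type are used.

**Theorem 6.** *If a tame rule has a two-sided type, then GCPI is NP-hard for every fixed $|S|=k\ge1$.*

*Proof.* Write $p$ and $r$ for the thresholds of that type. Call $n$ a *$p$-point* if $p(n+1)>p(n)$, and an *$r$-point* if $r(n+1)>r(n)$. Such points bound the sizes of sets:

- **(A)** If $n$ is a $p$-point, an individual with exactly $p(n)$ supporters in $N$ passes only in sets of size at most $n$. Any such set contains at most $r(n)-1$ of her opponents.
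- **(B)** If $n$ is an $r$-point, an individual with exactly $r(n)$ opponents in $N$ fails only in sets of size at most $n$.

By tameness, every interval $[n,n^\gamma)$ with $n\ge2$ contains points of both kinds. They can be found in time polynomial in $n$. Fix a constant $n_0$ with $p(n_0)\ge k+2$ and $r(n_0)\ge2$.

**Choice of the construction.** Take a 3-SAT instance with $m\ge1$ variables and $\ell$ clauses. For $h\ge n_0$, let $u_h$ be the least $p$-point that is at least $2h$, and put

$$M_h=2u_h+2hu_h(u_h+\ell),\qquad L_h=M_h+hu_h.$$

Call $h$ *flat* if $p(L_h)<h$. We proceed as follows.

1. Put $h_1=n_0+m+k$. If $h_1$ is flat, use Construction 1 with $h=h_1$.
2. Otherwise, let $u$ be the least $r$-point that is at least $L_{h_1}$. Then $p(u)\ge h_1$ and $r(u)\ge2$. Put $h_2=p(u)+m+1$. If $h_2$ is flat, use Construction 1 with $h=h_2$.
3. Otherwise $p(L_{h_2})\ge p(u)+m+1$. Since $p$ rises in steps of one, there is a $p$-point $v$ with $u<v<L_{h_2}$ and $p(v)=p(u)+m$. Use Construction 2 with $u$ and $v$.

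All these numbers are polynomial in $m+\ell$.

**Construction 1.** Here $h\ge n_0+m$ is flat. In this construction, write $u=u_h$. Since $p(u)<h$ and $u\ge2h$, we have $r(u)>h$. We add unused variables until there are exactly $m'=r(u)-1$ variables.

Consider the $h$ intervals $[M_h+iu,\,M_h+(i+1)u]$ with $0\le i<h$. As $p(L_h)<h$, the function $p$ is constant on one of them. So we can find $n$ with $M_h+u\le n\le L_h$ and

$$p(n-u)=p(n)=:\pi,\qquad 3\le\pi<h.\tag{2}$$

We create the following individuals.

1. There are $p(u)$ friends, who have no opponents.
2. There is an individual $w$, whose supporters are exactly the friends.
3. There are $2m'$ literals, who have no supporters.
4. For each clause or pair $X$, there are $2r(u)$ disjoint gadgets. Each consists of $\pi-|X|$ fillers and a guard, whose supporters are these fillers and $X$.

Items 1 to 3 create at most $2u$ individuals, and item 4 creates at most $2hu(u+\ell)$. The total is at most $M_h$, so we can add fillers until $|N|=n$. Let $S$ consist of $w$ and $k-1$ friends. By (A), $w$ fails in $N$.

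($\Rightarrow$) Let $U$ consist of $w$, the friends and the $m'$ true literals. Then $|U|=u$, and $w$ and the friends pass in $U$. The literals and fillers are eliminated. Every guard has at most $\pi-1$ supporters in $B$, so she is eliminated by (2).

Thus $V$ consists of $w$ and the friends. By monotonicity, $w$ passes in $V$. This implies $r(|V|)\ge1$, so the friends pass as well.

($\Leftarrow$) Let $(U,B)$ be a solution with $w\in U$. By (A), we have $|U|\le u$, and $U$ contains at most $m'$ literals. By (2), $p(|B|)=\pi$.

Apply Lemma 1 with $\rho=r(u)$. For every $X$, some gadget of $X$ lies in $B$ and its guard fails. She has exactly $\pi$ supporters in $N$, so a member of $X$ lies in $U$. Hence $U$ meets all $m'$ pairs and contains exactly one literal of each. It also meets every clause, so the formula is satisfiable.

**Construction 2.** Here $u$ is an $r$-point, $v>u$ is a $p$-point, and

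$$p(u)\ge m+k,\qquad r(u)\ge2,\qquad p(v)=p(u)+m.$$

Let $b$ be the least $r$-point that is at least $m+(m+\ell+2)v$. It is also polynomial in $m+\ell$. We will force $|U|=u$ and $|B|=b$. We create the following individuals.

1. There are $p(u)-m$ friends and $2m$ literals. None of them has an opponent.
2. There is an individual $w$, whose supporters are exactly the friends and the literals. She thus has $p(v)$ supporters.
3. There are $r(u)-2$ fillers and an *anchor*. The opponents of the anchor are these fillers, $w$, and one friend. She thus has $r(u)$ opponents.
4. There is a set $G$ of $b-m$ further individuals, consisting of:
   - $r(v)-1$ *critics*, who have no opponents;
   - $v$ *size guards*, each opposed by exactly $r(b)$ other members of $G$ and by nobody else;
   - for each clause or pair $X$, $v$ guards, each opposed exactly by $X$ and by $r(b)-1$ other members of $G$;
   - fillers in all remaining places.

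The choice of $b$ leaves enough places in $G$. The opponents of the guards can be chosen because $p(b)\ge m+1$, which gives $|G|-1\ge r(b)$. In total, $|N|=u+b$. Let $S$ consist of $w$ and $k-1$ friends. By (A), $w$ fails in $N$.

($\Rightarrow$) Let $B$ consist of $G$ and the $m$ true literals. Then $|B|=b$ and $|U|=u$. The individual $w$ has $p(u)$ supporters in $U$ and survives. The anchor has $r(u)$ opponents in $U$, and each guard has at least $r(b)$ opponents in $B$. They are eliminated, as are the fillers.

The friends, literals and critics survive. Hence $|V|=1+p(v)+(r(v)-1)=v$, and $w$ and the friends pass in $V$.

($\Leftarrow$) Let $(U,B)$ be a solution with $w\in U$. By (A), $|U|\le v$, and so $|B|\ge u+b-v>u$. We have $r(|B|)\ge1$, and also $r(|U|)\ge1$ because $w$ passes in $U$. Therefore all $r(v)-1$ critics survive. By (A), applied to $V$, no other opponent of $w$ survives. In particular, the anchor and all guards are eliminated.

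By (B), the part containing the anchor has size at most $u$. This part must be $U$, so $|U|\le u$. Since $u<v$, each family of $v$ guards has a member in $B$. Applying (B) to a size guard in $B$ gives $|B|\le b$. As $|N|=u+b$, we conclude that

$$|U|=u,\qquad |B|=b.$$

Now $w$ needs $p(u)$ of her $p(u)+m$ supporters in $U$, so $B$ contains at most $m$ literals. For every clause or pair $X$, a guard of $X$ fails in $B$. She has at least $r(b)$ opponents there, so $B$ meets $X$. It follows that $B$ contains exactly one literal of every pair and meets every clause. The formula is satisfiable. ∎

We can now assemble the classification.

*Proof of Theorem 1.* Part (a) is Theorem 2. In part (b), the blockable type is not demanding, so it has $1\le r_c^*<\infty$, and Theorems 3 and 5 apply. In part (c), Theorem 6 applies if some type is two-sided. Otherwise, the blockable type has finite $r_c^*$, and the demanding type is the other one and has finite $p_{c'}^*$. Then Theorem 4 applies. ∎

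**Corollary 1.** *Assume P ≠ NP. For a regular and tame consent rule, the following are equivalent: GCPI is polynomial-time solvable; GCPI is fixed-parameter tractable with respect to $|S|$; GCPI is polynomial-time solvable for $|S|=2$.*

## 5 Parameterized complexity and intermediate rules

For $s\le2$ and one distinguished individual, the degree of the polynomial in Theorem 3 depends on $t$. Some such dependence is unavoidable unless FPT = W[1].

**Theorem 7.** *Fix any $s$, and let the size-independent quota $t$ be part of the input. Then GCPI is W[1]-hard with respect to $t$, even for $|S|=1$.*

*Proof.* Take an instance of Multicolored Clique with classes $W_1,\dots,W_\kappa$, and set $t=\kappa+3$. All individuals have type 0. An individual thus fails in a set exactly when it contains at least $\kappa+2$ of her opponents. We create the following individuals.

1. There are the vertices, a helper $g$, and $\kappa+1$ critics. None of them has an opponent.
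2. For each $i$ there is an individual $a_i$. Her opponents are $w$, $g$, all $a_j$ with $j\ne i$, and $W_i$.
3. There is an individual $z$, whose opponents are $w,g,a_1,\dots,a_\kappa$.
4. For any two nonadjacent vertices in different classes there is a guard. Her opponents are these two vertices and the critics.
5. The opponents of $w$ are $z,a_1,\dots,a_\kappa$, the critics and the guards.

Let $S=\{w\}$. She fails in $N$.

($\Rightarrow$) Let $U$ consist of a multicolored clique and $w,g,z,a_1,\dots,a_\kappa$. Then $w$ has $\kappa+1$ opponents in $U$ and survives. The individuals $z,a_1,\dots,a_\kappa$ fail in $U$, and all guards fail in $B$. The only surviving opponents of $w$ are the $\kappa+1$ critics, so she passes in $V$.

($\Leftarrow$) Let $(U,B)$ be a solution with $w\in U$. The critics survive, so all other opponents of $w$ are eliminated. Since $z$ has exactly $\kappa+2$ opponents, they all lie in her part, which is therefore $U$. Thus $U$ already contains $\kappa+1$ opponents of $w$, and all guards lie in $B$.

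Since $a_i$ fails, $U$ contains a vertex of $W_i$. Since every guard fails, any two vertices of $U$ from different classes are adjacent. So the graph has a multicolored clique. ∎

We next show that Theorem 1 is false without tameness, provided that P ≠ NP. The example applies Ladner's delayed diagonalization [10] to the quota $s$.

**Theorem 8.** *If P ≠ NP, there is a regular consent rule for which GCPI is not NP-hard under polynomial-time many-one reductions, and is not polynomial-time solvable even for $|S|=1$.*

*Proof.* Set $t(n)=1$ for all $n$, and $s(1)=1$. Enumerate all polynomially clocked reductions $\Phi_0,\Phi_1,\dots$ and decision algorithms $\Psi_0,\Psi_1,\dots$. We define $s$ in stages, starting with stage 0. Each stage has an exhaustive search.

- Stage $2i$ searches for an input on which $\Phi_i$ is not a correct reduction from 3-SAT to GCPI for the rule being defined.
- Stage $2i+1$ searches for a GCPI instance with $|S|=1$ on which $\Psi_i$ errs.

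Suppose that $s(1),\dots,s(n)$ are known. Put $s(n+1)=s(n)+1$ if the current stage is odd and $n$ is even. Otherwise put $s(n+1)=s(n)$. Then run the first $n$ steps of the current search, and move to the next stage if it succeeds. Within $n$ steps the search can write down only instances with at most $n$ individuals, so it uses only known values of $s$. The rule is therefore well defined and regular, and $s(n)$ is computable in time polynomial in $n$.

If stage $2i$ never ends, then $s$ is bounded, and GCPI is in P by Theorem 2. Moreover, $\Phi_i$ is a correct reduction, so P = NP.

If stage $2i+1$ never ends, then $s(n)=n/2+O(1)$. The rule is tame and type 1 is two-sided, so GCPI with $|S|=1$ is NP-hard by Theorem 6. Since $\Psi_i$ solves this problem, again P = NP.

Thus every stage ends, which proves both claims. ∎

## 6 Conclusion

We have classified control by partitioning for all regular and tame consent rules and for every fixed number of distinguished individuals. Assuming P ≠ NP, the single-individual lower bound of Yang and Dimitrov extends exactly to those among these rules that have both a blockable and a demanding type. For constant quotas, this means $s\ge3$ and $t\ge2$. Every other rule in the class is either easy to control for all $S$, or easy for one distinguished individual and hard for two.

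Two questions remain. Our classification relies on regularity, and we do not know whether an irregular consent rule can be easy for two distinguished individuals and hard for three. Our reductions also use opinions that are not reciprocated, so the classification may change on symmetric profiles.
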